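# The Size of Pareto Front Approximations without Holes

Claude

*Autonomous unpublished manuscript*

**Abstract** The number of polytopes needed to interpolate $m$ Pareto optimal outcomes by an inherently nondominated set without holes is studied for a fixed number $k\ge 3$ of objectives. Delaunay triangulations and staircase surfaces give worst-case sizes whose exponents grow like $k/2$. It is shown that the optimal exponent has order $\sqrt k$ when additional vertices are allowed. For every $\varepsilon>0$ and every box containing the outcomes, there is an inherently nondominated simplicial complex that has the outcomes among its vertices, is maximal in the box and has $O(m^{\sqrt{2k}+\varepsilon})$ simplices. Conversely, some sets of outcomes require $\Omega((m/\log m)^{\lfloor\sqrt{k/2}\rfloor})$ polytopes in every maximal approximation. The construction is based on a convex minimax problem, and its size is estimated by an entropy argument.

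**Keywords** Multiobjective Optimization · Pareto Optimality · Inherent Nondominance · Interpolation · Scarf Complex · Combinatorial Complexity

## 1 Introduction

When the objectives of a multiobjective optimization problem are expensive to evaluate, a decision maker must often work with a finite set of Pareto optimal outcomes. Interpolating between them lets the decision maker explore intermediate alternatives without new evaluations. Hartikainen *et al.* (2011) require such an interpolant to be *inherently nondominated*, meaning that none of its vectors dominates another. They represent it as a complex of polytopes, obtained by deleting polytopes from a Delaunay triangulation of the known outcomes. This construction underlies the PAINT method (Hartikainen *et al.*, 2012) and its extension in (Hartikainen and Lovison, 2015).

The construction has two weaknesses. First, the deletions may leave holes, because the result is maximal only among the subcomplexes of one triangulation. Second, the bound on the size of the triangulation is $O(m^{\lceil k/2\rceil})$ for $m$ outcomes and $k$ objectives. Hartikainen *et al.* (2011) name the growth of the computational expense with $k$ as a problem for further research. We ask how large an inherently nondominated interpolant without holes has to be, whatever method produces it.

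The usual surface without holes is the staircase that bounds the region dominated by the known outcomes (see e.g., (Tu *et al.*, 2024)). It can be made inherently nondominated by a small tilt, and it can be triangulated by means of the Scarf complex (Scarf, 1973; Bayer *et al.*, 1998; Madden and McGuire, 2015). Its outer corners are the local upper bounds of the outcomes, and there are $\Theta(m^{\lfloor k/2\rfloor})$ of them in the worst case (Kaplan *et al.*, 2008; Klamroth *et al.*, 2015). Monotone interpolants can also be defined implicitly, by a formula or by an optimization problem solved at each point (Beliakov, 2005; Kuosmanen *et al.*, 2026), but a short implicit description does not give a short list of polytopes. To our knowledge, no bound on the number of polytopes with an exponent sublinear in $k$ has been published.

In this paper, we determine the order of the optimal exponent. Let $s_k(m)$ be the worst-case number of polytopes in a smallest inherently nondominated interpolant that is maximal in the bounding box of at most $m$ outcomes. Vertices other than the known outcomes are allowed. For fixed $k\ge3$ and $\varepsilon>0$ and all large $m$, we prove that

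$$c_k\,(m/\log m)^{\lfloor\sqrt{k/2}\rfloor}\ \le\ s_k(m)\ \le\ C_{k,\varepsilon}\,m^{\sqrt{2k}+\varepsilon}.$$

The exponent $\sqrt{2k}$ is smaller than $\lfloor k/2\rfloor$ for every $k\ge10$, and the ratio of the two exponents in the display tends to two as $k$ grows. The upper bound is attained by a simplicial complex and needs no convexity, smoothness or general position. The lower bound holds even for overlapping polytopes. For fixed $k$ and rational data, the complex can be computed in time $m^{O(\sqrt k)}$ times a polynomial in the input length.

The main step is to replace the known outcomes with a set of artificial vectors whose staircase has few corners. These vectors are defined by a convex minimax problem. Its optimality conditions imply that every corner has a description of $O(\sqrt k\log m)$ bits when $m$ is large. The step was suggested by the sparsity of optimal fractional covers of hypergraphs (Chung *et al.*, 1988) and by the use of entropy to count tuples with small projections (Chung *et al.*, 1986; Atserias *et al.*, 2013).

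Section 2 fixes the notation, and Section 3 collects known tools. The artificial vectors are defined and their corners counted in Section 4. Section 5 turns them into a Pareto front approximation. Section 6 gives the examples behind the lower bound, and Section 7 contains concluding remarks.

## 2 Notation and Definitions

We consider a problem with $k\ge3$ objectives, all to be minimized. For $x,y\in\mathbb R^k$, we write $x\leqq y$ if $x_i\le y_i$ for all $i$, and $x<y$ if all these inequalities are strict. The vector $x$ *dominates* $y$ if $x\leqq y$ and $x\ne y$.

The unit vectors are $e^1,\dots,e^k$, and $\mathbf 1$ is their sum. The maximum $\max F$ of a finite set of vectors and the ceiling $\lceil x\rceil$ are taken componentwise. A *box* is a set $\{x: b^-\leqq x\leqq b^+\}$. Logarithms have base two. Unless stated otherwise, constants in $O(\cdot)$ may depend on $k$ and on the accuracy parameters $\varepsilon$ and $q$, but not on the outcomes.

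A *polytope* is the convex hull of finitely many vectors. For a finite collection $\mathcal K$ of polytopes, $\operatorname{body}(\mathcal K)$ is their union and the *size* of $\mathcal K$ is their number. The collection is a *complex* if it is closed under taking faces and any two members intersect in a common face. A complex consisting of simplices is *simplicial*.

The next two definitions follow (Hartikainen *et al.*, 2011).

**Definition 1** A set is *inherently nondominated* if none of its vectors dominates another.

Throughout, $P\subset\mathbb R^k$ is a set of $m\ge2$ known Pareto optimal outcomes. We use only the fact that $P$ is inherently nondominated.

**Definition 2** Let $P\subset B\subset\mathbb R^k$. A finite collection of polytopes with body $A$ is a *$B$-maximal inherently nondominated Pareto front approximation based on $P$*, or briefly a *$B$-maximal approximation*, if

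1. $P\subset A\subset B$,
2. $A$ is inherently nondominated, and
3. every vector of $B\setminus A$ dominates or is dominated by a vector of $A$.

The third condition is what we mean by the absence of holes: no further vector of $B$ can be added.

**Definition 3** Let $B(P)$ be the smallest box containing $P$. The number $s_k(m)$ is the least $s$ such that every inherently nondominated set $P\subset\mathbb R^k$ with $2\le |P|\le m$ has a $B(P)$-maximal approximation of size at most $s$.

## 3 Background on Staircases, Dyadic Intervals and Entropy

We begin with the triangulation of a staircase.

**Definition 4** The *staircase* of a finite set $G\subset\mathbb R^k$ is the boundary of $G+\mathbb R^k_+$. It consists of the vectors $x$ such that $g\leqq x$ for some $g\in G$ and $g<x$ for no $g\in G$. A nonempty set $F\subset G$ is a *Scarf face* if $\max F$ lies on the staircase. The set $G$ is *generic* if no two of its vectors agree in any component.

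The following proposition is a bounded version of the known realization of the barycentric subdivision of the Scarf complex (see (Madden and McGuire, 2015)). We include a proof of the form that we need.

**Proposition 1** *Let $G\subset(-M,M)^k$ be nonempty and generic, with $f$ Scarf faces. Let $\Sigma$ be the set of vectors $x\leqq M\mathbf 1$ on its staircase. Then $\Sigma$ is the body of a simplicial complex of size $O(f)$, and on each simplex at least one coordinate is constant.*

*Proof* Let $G^+$ consist of $G$ and the vectors $u^i=2Me^i-M\mathbf 1$, $i=1,\dots,k$. Then $\Sigma$ is the set of $x\in G+\mathbb R^k_+$ such that $g<x$ for no $g\in G^+$. Call $F\subset G^+$ a *face* if it meets $G$ and $\max F\in\Sigma$. In that case $F\cap G$ is a Scarf face, so there are at most $2^kf$ faces.

For $x\in\Sigma$, let $F(x)=\{g\in G^+:g\leqq x\}$. This set is a face. Each of its members agrees with $x$ in some component. No two of them do so in the same component, because $G$ is generic and $x>-M\mathbf 1$. Thus $|F(x)|\le k$, and $F(\max F)=F$ for every face $F$.

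Let $F_0\subsetneq\dots\subsetneq F_l$ be faces, and let $x$ be a convex combination of their maxima with positive weights. Since $\max F_0\leqq x\leqq\max F_l$, we have $x\in\Sigma$ and $F_0\subset F(x)\subset F_l$. A vector $g\in F_l\setminus F_0$ agrees with $\max F_l$ in some component $i$. In that component $(\max F_0)_i<g_i$, so $x_i<g_i$. Therefore $F(x)=F_0$.

We show, by downward induction on $|F(x)|$, that every $x\in\Sigma$ has exactly one representation of this kind. Put $F=F(x)$ and $a=\max F$. If $x=a$, only the chain consisting of $F$ represents $x$. Otherwise consider the ray $x(t)=a+t(x-a)$, $t\ge1$.

Each $g\in F$ agrees with $x$ and $a$ in some component, which is constant on the ray. Some component $i$ tends to infinity. Then $u^i\notin F$, while $u^i\leqq x(t)$ for large $t$. Hence there is a least $t^*>1$ for which some $g^*\in G^+\setminus F$ satisfies $g^*\leqq x(t^*)$. By minimality, $x(t^*)\in\Sigma$. Since $F(x(t^*))\supsetneq F$, the vector $x(t^*)$ has a unique representation, and adding $F$ to its chain gives a representation of $x$.

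Conversely, deleting $F$ from a representation of $x$ and normalizing the weights represents some $x(t)\in\Sigma$ with $F(x(t))\supsetneq F$. Thus $t\ge t^*$, and $g^*$ agrees with $x(t)$ in some component $i$. If $t>t^*$, then $g^*_i\le x_i(t^*)\le x_i(t)=g^*_i$, so this component is constant on the ray. A member of $F$ would then also agree with $x(t)$ in component $i$, which is impossible. Hence $t=t^*$ and the representation is unique.

The chains of faces therefore determine simplices whose relative interiors partition $\Sigma$. These simplices form a complex of size $O(f)$. On the simplex of $F_0\subsetneq\dots\subsetneq F_l$, any component in which a member of $F_0$ agrees with $\max F_l$ is constant. $\square$

Next, let $n=2^h$ for a positive integer $h$. The *dyadic intervals* are $(-n,n)$ and the open intervals obtained from it by repeated halving, down to length one. They have $h+2$ possible lengths, and any two are nested or disjoint. Every integer $t$ with $|t|<n$ is the midpoint of exactly one dyadic interval, denoted by $I(t)$.

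**Proposition 2** *Let $J$ be a dyadic interval and let $t,u,v\in\{0,\dots,n-1\}$.*

1. *If $t\in J$, then $I(t)\subset J$. If $t$ is the left endpoint of $J$, then $J\subset I(t)$.*
2. *If $u\le v$, then there is an integer $t'\in[u,v]$ such that $I(u)\subset I(t')$ and $v+\frac12\in I(t')$.*
3. *There are at most $h$ disjoint intervals among $I(1),\dots,I(n-1)$ whose union contains the same odd integers as $(0,t]$.*

*Proof* For $t>0$, the radius of $I(t)$ is the largest power of two dividing $t$. This gives the first claim. For the second, choose $t'\in[u,v]$ with the longest interval. Each endpoint of $I(t')$ is either $\pm n$ or the midpoint of a longer interval, so $(u-1,v+1)\subset I(t')$. For the third, round $t$ up to an even integer and use its binary expansion. $\square$

We write $\operatorname{Ent}$ for Shannon entropy. The last tool is a weighted form of Shearer's inequality (Chung *et al.*, 1986; Madiman and Tetali, 2010).

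**Proposition 3** *Let $X_1,\dots,X_l$ be random variables with finite ranges. Suppose that a probability distribution on the sets $\sigma\subset\{1,\dots,l\}$ includes each index $j$ with probability at least $\theta_j$. Suppose also that $(X_j)_{j\in\sigma}$ takes at most $m$ values for each $\sigma$ in its support. Then*
$$\sum_{j=1}^l\theta_j\operatorname{Ent}(X_j\mid X_1,\dots,X_{j-1})\le\log m .$$

*Proof* The chain rule and the fact that conditioning reduces entropy give $\sum_{j\in\sigma}\operatorname{Ent}(X_j\mid X_1,\dots,X_{j-1})\le\operatorname{Ent}((X_j)_{j\in\sigma})\le\log m$. Average over $\sigma$. $\square$

## 4 A Staircase with Few Corners

In this section, we work with ranks instead of objective values. Let $R\subset\{1,3,\dots,2m-1\}^k$ be an inherently nondominated set of $m$ vectors. We construct a staircase that passes close to every vector of $R$ and has few corners. The parameters are
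$$h=\lceil\log m\rceil+2,\qquad n=2^h,\qquad \Lambda=2(k+1)h,\qquad \delta=\frac1{2\Lambda k^2h^4}.$$
Note that $4m\le n<8m$ and that $1/\delta$ is an integer.

### 4.1 An Auxiliary Minimax Problem

For $y\in\{0,\dots,n-1\}^k$, put
$$Q(y)=I(y_1)\times\dots\times I(y_k),\qquad N(y)=|R\cap Q(y)|.$$
Let $Y$ be the set of those $y$ with $N(y)\ge1$. Then $R\subset Y$ and $|Y|\le m(h+1)^k$.

Let $\Delta$ be the set of probability distributions on $R$. For $\mu\in\Delta$ and $J\subset\mathbb R$, write $\mu_j(J)=\mu(\{r\in R:r_j\in J\})$. For $y\in Y$ and $x\in\mathbb R^k$, define
$$
\begin{aligned}
\psi(\mu,y)&=h\sum_{j=1}^k\mu_j\big((0,y_j]\big)+\lfloor\log N(y)\rfloor,\\
\rho(\mu)&=\frac1{kh}\sum_{j=1}^k\sum_{t=1}^{n-1}\mu_j(I(t))^2,\\
d(y,x)&=\max\{0,\ y_1-x_1,\dots,\ y_k-x_k\}.
\end{aligned}
$$
The intervals in $\rho$ have $h$ different lengths, so $0\le\rho(\mu)\le1$. The auxiliary problem is
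$$V(x)=\min_{\mu\in\Delta}\Phi(\mu,x),\qquad \Phi(\mu,x)=\rho(\mu)+\max_{y\in Y}\big(\psi(\mu,y)-\Lambda d(y,x)\big).\tag{1}$$

The first term of $\psi$ rewards large components of $y$, while the penalty $d$ keeps $y$ essentially below $x$. The second term rewards vectors $y$ whose sets $Q(y)$ contain many vectors of $R$, and there are few such $y$. The quadratic term $\rho$ ensures that nearly optimal distributions give nearly the same values of $\psi$.

Since $\rho+\psi\le1+kh+(h-2)<\Lambda/2$, we have
$$\rho(\mu)+\psi(\mu,y)-\Lambda d(y,x)<0\quad\text{whenever } d(y,x)\ge\tfrac12.\tag{2}$$

**Lemma 1** *The functions $\Phi(\mu,\cdot)$ and $V$ are nondecreasing in every component and $\Lambda$-Lipschitz in the maximum norm. For every $r\in R$,*
$$V(r-\tfrac12\mathbf 1)<h\le V(r).$$

*Proof* The first statement follows from the corresponding properties of $-d(y,\cdot)$.

Since $R$ is inherently nondominated, every $r'\in R$ satisfies $r'_j\le r_j$ for some $j$. Hence $\psi(\mu,r)\ge h$ for all $\mu$, and $V(r)\ge h$.

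Now let $x=r-\frac12\mathbf 1$ and let $\mu$ be concentrated on $r$. If $y_j\ge r_j$ for some $j$, then (2) applies. Otherwise the first term of $\psi(\mu,y)$ vanishes, and $\rho(\mu)+\psi(\mu,y)\le1+\log m<h$. $\square$

Let $G$ be the set of componentwise minimal elements of
$$\{x\in\delta\mathbb Z^k:V(x)\ge h\}.\tag{3}$$
By (2), every vector in (3) satisfies $x>-\frac12\mathbf 1$, so it lies above a member of $G$. Lowering a component larger than $n$ to $n$ does not change $V$. Thus $G$ is finite.

**Definition 5** A *corner* is a vector $\max F$, where $F$ is a Scarf face of $G$.

### 4.2 Optimality Conditions at Corners

We show that every component of a corner is located by a nearly optimal vector $y$ in (1). The important point is that one distribution $\mu$ serves all $k$ components.

**Definition 6** A vector $z\in\{0,\dots,n-1\}^k$ is *critical*, with *witness* $\mu\in\Delta$, if there are $y^1,\dots,y^k\in Y$ such that, for every $i$,

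- (C1) $y^i\leqq z$, $\ y^i_i=z_i$ and $z-\frac12\mathbf 1\in Q(y^i)$;
- (C2) $\psi(\mu,y)\le\psi(\mu,y^i)+3$ for all $y\in Y$ with $y\leqq y^i$.

**Lemma 2** *If $c$ is a corner, then $\lceil c\rceil$ is critical.*

*Proof* Put $z=\lceil c\rceil$ and let $\mu$ minimize $\Phi(\cdot,c)$. No $g\in G$ satisfies $g<c$, so $V(c-\delta\mathbf 1)<h$. Therefore
$$\Phi(\mu,c)\le h+\Lambda\delta\le h+1.\tag{4}$$

Fix $i$ and choose $g\in G$ with $g\leqq c$ and $g_i=c_i$. Put $x=g-\delta e^i$. By the minimality of $g$ and Lemma 1, $h-\Lambda\delta\le V(x)<h$. Let $\nu$ minimize $\Phi(\cdot,x)$, and let $y^i$ attain the maximum in $\Phi(\nu,g)$. Since $\Phi(\nu,g)\ge V(g)\ge h$,
$$\rho(\nu)+\psi(\nu,y^i)-\Lambda d(y^i,g)\ \ge\ h\ >\ \rho(\nu)+\psi(\nu,y^i)-\Lambda d(y^i,x).\tag{5}$$
Thus $d(y^i,x)>d(y^i,g)$, which forces $y^i_i>x_i=c_i-\delta$. Both numbers belong to $\delta\mathbb Z$, so $y^i_i\ge c_i$. By (2) and (5), $d(y^i,c)\le d(y^i,g)<\frac12$. As $y^i$ is integral, it follows that $y^i\leqq z$ and $y^i_i=z_i$.

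Next we compare $\mu$ and $\nu$. Regard $\rho$ as a quadratic form on $\mathbb R^R$. The function $\Phi(\cdot,x)-\rho$ is convex, so for $0<\lambda<1$,
$$\Phi(\nu,x)\le\Phi(\nu+\lambda(\mu-\nu),x)\le(1-\lambda)\Phi(\nu,x)+\lambda\Phi(\mu,x)-\lambda(1-\lambda)\rho(\mu-\nu).$$
Rearranging, dividing by $\lambda$ and letting $\lambda\to0$ gives
$$\rho(\mu-\nu)\le\Phi(\mu,x)-V(x)\le\Phi(\mu,c)-V(x)\le2\Lambda\delta=\frac1{k^2h^4}.$$
By Proposition 2(3), the sum $\sum_j(\mu_j-\nu_j)((0,y^i_j])$ is a sum of at most $kh$ distinct terms $(\mu_j-\nu_j)(I(t))$. The Cauchy–Schwarz inequality yields
$$|\psi(\mu,y^i)-\psi(\nu,y^i)|\le h\sqrt{kh}\,\sqrt{kh\,\rho(\mu-\nu)}\le1 .$$
Together with (5) and $\rho(\nu)\le1$, this shows that
$$\psi(\mu,y^i)-\Lambda d(y^i,c)\ge h-2.\tag{6}$$

For each $j$ with $y^i_j<z_j$, replace $y^i_j$ with the integer given by Proposition 2(2) for $u=y^i_j$ and $v=z_j-1$. Neither the component nor its interval gets smaller, so $y^i$ remains in $Y$ and $\psi(\mu,y^i)$ does not decrease. The value $d(y^i,c)$ is unchanged because $z_j-1<c_j$. Hence (6) still holds, and now (C1) holds as well.

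Finally, let $y\in Y$ satisfy $y\leqq y^i$. Then $d(y,c)\le d(y^i,c)$, and (4) and (6) give
$$\psi(\mu,y)\le h+1+\Lambda d(y^i,c)\le\psi(\mu,y^i)+3 .$$
This is (C2). $\square$

### 4.3 Counting the Corners

We locate a critical vector by halving intervals in each coordinate. While the intervals have large mass under the witness, Proposition 3 limits the number of possibilities. Once they have small mass, condition (C2) limits it. We treat the second stage first.

**Lemma 3** *Let $J_1,\dots,J_k$ be dyadic intervals and let $0<\theta\le1$. At most $h^{O(1)}2^{k\theta h}$ critical vectors $z$ satisfy $z-\frac12\mathbf 1\in J_1\times\dots\times J_k$ and have a witness $\mu$ with $\mu_j(J_j)<\theta$ for all $j$.*

*Proof* Take such $z$ and $\mu$, with vectors $y^1,\dots,y^k$ as in Definition 6, and put $w=z-\frac12\mathbf 1$. No $J_j$ equals $(-n,n)$, which has mass one. We recover $y^1,\dots,y^k$ in this order. Before step $i$, we know dyadic intervals $J^i_j\subset J_j$ containing $w_j$, starting with $J^1_j=J_j$.

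At step $i$, let $E_i=\{j:y^i_j\in J^i_j\}$. For $j\in E_i$, let $\hat y^i_j$ be the left endpoint of $J^i_j$. This endpoint is nonnegative because $y^i_j\ge0$ and $J^i_j\ne(-n,n)$. For $j\notin E_i$, let $\hat y^i_j=y^i_j$.

By (C1), both $I(y^i_j)$ and $J^i_j$ contain $w_j$, so they are nested. If $j\in E_i$, then $I(y^i_j)\subset J^i_j$. Otherwise $I(y^i_j)$ strictly contains $J^i_j$ and is determined by $J^i_j$ and its own length. Thus $E_i$ and $\hat y^i$ are determined by the intervals $J^i_j$ and the side lengths of $Q(y^i)$.

By Proposition 2(1), $Q(y^i)\subset Q(\hat y^i)$, so $\hat y^i\in Y$. Since $\hat y^i\leqq y^i$, condition (C2) gives
$$\log\frac{N(\hat y^i)}{N(y^i)}\le b_i,\qquad\text{where}\quad b_i=4+\Big\lceil h\sum_{j\in E_i}\mu_j\big((\hat y^i_j,y^i_j]\big)\Big\rceil .$$
Distinct sets $Q(y)$ with the same side lengths are disjoint. Hence at most $2^{b_i}$ of them lie in $Q(\hat y^i)$ and contain at least $2^{-b_i}N(\hat y^i)$ vectors of $R$. Given the side lengths and $b_i$, there are therefore at most $2^{b_i}$ possibilities for $y^i$.

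The intervals for the next step are
$$J^{i+1}_j=\begin{cases}J^i_j,& j\notin E_i,\\ \text{the right half of } I(y^i_j),& j\in E_i,\ y^i_j<z_j,\\ (y^i_j-1,\,y^i_j),& j\in E_i,\ y^i_j=z_j.\end{cases}$$
In each case $w_j\in J^{i+1}_j\subset J^i_j$. In the second case, $J^{i+1}_j$ lies to the right of $y^i_j$. In the third case, it contains no integer, so $j$ belongs to no later set $E_{i'}$. For fixed $j$, the intervals $(\hat y^i_j,y^i_j]$ with $j\in E_i$ are thus disjoint subsets of $J_j$. Consequently,
$$\sum_{i=1}^kb_i\le5k+h\sum_{j=1}^k\mu_j(J_j)\le5k+k\theta h .$$

Record the side lengths of all $Q(y^i)$, the integers $b_i$ and the pairs $(i,j)$ with $y^i_j=z_j$. There are $h^{O(1)}$ possible records. Each allows at most $2^{5k+k\theta h}$ sequences $y^1,\dots,y^k$, and a sequence determines $z$ because $z_i=y^i_i$. $\square$

**Theorem 1** *For every $\varepsilon>0$, the number of corners is $O(m^{\sqrt{2k}+\varepsilon})$.*

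*Proof* Only $\delta^{-k}=h^{O(1)}$ vectors of $\delta\mathbb Z^k$ have a given ceiling. By Lemma 2, it suffices to count critical vectors.

Fix an integer $q>k/\varepsilon$ and one witness $\mu$ for each critical vector $z$. For $t=1,\dots,q$, let $H^t_j$ be the shortest dyadic interval that contains $z_j-\frac12$ and satisfies $\mu_j(H^t_j)\ge t/q$. Then $H^1_j\subset\dots\subset H^q_j$. For $r\in R$, put
$$\sigma(r)=\{(t,j):r_j\in H^t_j\}.$$
The *type* of $z$ consists of the lengths of all $H^t_j$ and the family $\{\sigma(r):r\in R\}$. There are at most $(h+2)^{kq}2^{2^{kq}}=h^{O(1)}$ types.

Let $Z$ be uniformly distributed on the critical vectors of one type. The intervals $H^t_j$ become random variables, and we write $H^t=(H^t_1,\dots,H^t_k)$. Let $\sigma$ belong to the family of this type. For every value of $Z$, some $r\in R$ has $r_j\in H^t_j$ for all $(t,j)\in\sigma$. The lengths are fixed, so $(H^t_j)_{(t,j)\in\sigma}$ takes at most $m$ values.

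Now choose one vector of the type and draw $r$ from its witness. The resulting distribution of $\sigma(r)$ includes $(t,j)$ with probability at least $t/q$. Apply Proposition 3 with the variables ordered by decreasing $t$. Since $H^t$ determines $H^{t+1},\dots,H^q$, we obtain, with $H^{q+1}$ constant,
$$\frac1q\sum_{t=1}^q\operatorname{Ent}(H^t)=\sum_{t=1}^q\frac tq\operatorname{Ent}(H^t\mid H^{t+1})\le\log m\le h.\tag{7}$$

Dyadic intervals of length one have mass zero, so every $H^t_j$ has two dyadic halves. The half containing $z_j-\frac12$ has mass less than $t/q$. There are $2^k$ choices of halves, and Lemma 3 gives
$$\operatorname{Ent}(Z)\le\operatorname{Ent}(H^t)+\frac{kth}{q}+C\log h\tag{8}$$
for a constant $C>0$. Put $\alpha=(\operatorname{Ent}(Z)-C\log h)/h$. Then $\alpha\le k$, because $Z$ takes at most $2^{kh}$ values. If $\alpha\ge k/q$, then (7) and (8) imply
$$1\ge\frac1q\sum_{t=1}^q\max\Big\{0,\alpha-\frac{kt}q\Big\}\ge\int_{1/q}^{\alpha/k}(\alpha-ks)\,ds=\frac{(\alpha-k/q)^2}{2k}.$$
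In either case $\alpha\le\sqrt{2k}+k/q$. The type therefore contains $2^{\operatorname{Ent}(Z)}\le h^C(8m)^{\sqrt{2k}+k/q}$ vectors. Since $k/q<\varepsilon$ and $h=O(\log m)$, summing over the types proves the theorem. $\square$

## 5 The Construction of a Small Maximal Approximation

We now make the set $G$ generic, move its staircase onto the known outcomes and tilt it. The tilt is the linear change of objectives familiar from augmented achievement scalarizing functions (Wierzbicki, 1986).

### 5.1 From the Staircase to a Simplicial Complex

Enumerate $G$ as $g^1,\dots,g^{|G|}$ and put $\gamma=\delta/(|G|+1)$. Let $\tilde G$ consist of the vectors
$$\tilde g^l=g^l+l\gamma\mathbf 1 .$$
Since $G\subset\delta\mathbb Z^k$ and $0<l\gamma<\delta$, the set $\tilde G$ is generic.

**Lemma 4** *The number of Scarf faces of $\tilde G$ is at most $k^k$ times the number of corners. For every $r\in R$, the staircase of $\tilde G$ contains a vector $\tilde r=r+t_r\mathbf 1$ with $|t_r|<\frac12$.*

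*Proof* Let $F=\{\tilde g^{l_1},\dots,\tilde g^{l_u}\}$ be a Scarf face, where $l_1<\dots<l_u$. Put $a=\max F$ and $c=\max\{g^{l_1},\dots,g^{l_u}\}$. If $g^l<c$ for some $l$, then $\tilde g^l<c\leqq a$, which is impossible. Thus $c$ is a corner.

Let $T_j$ be the set of components in which $\tilde g^{l_j}$ agrees with $a$. The sets $T_1,\dots,T_u$ are nonempty and partition $\{1,\dots,k\}$, and $a_i=c_i+l_j\gamma$ for $i\in T_j$. We claim that $l_j$ is the least index $l$ such that
$$g^l\leqq c\quad\text{and}\quad g^l_i<c_i\ \text{ for all } i\in T_1\cup\dots\cup T_{j-1}.$$
The index $l_j$ has this property because $\tilde g^{l_j}\leqq a$. A smaller index $l$ with the property would satisfy $\tilde g^l<a$. This proves the claim. Hence $F$ is determined by $c$ and an ordered partition, and there are at most $k^k$ ordered partitions.

By Lemma 1, the vector $r-\frac12\mathbf 1$ lies outside $\tilde G+\mathbb R^k_+$, while $r+\delta\mathbf 1$ lies in its interior. The open segment between them meets the staircase. $\square$

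**Theorem 2** *For every $k\ge3$ and $\varepsilon>0$, there is a constant $C_{k,\varepsilon}$ with the following property. Let $P\subset\mathbb R^k$ be an inherently nondominated set of $m\ge2$ vectors, and let $B$ be a box containing $P$. Then there is a $B$-maximal approximation based on $P$ that is a simplicial complex, has all vectors of $P$ among its vertices and has size at most*
$$C_{k,\varepsilon}\,m^{\sqrt{2k}+\varepsilon}.$$

*Proof* Choose a vector $v>0$ with $v^Tp\ne v^Tp'$ for all distinct $p,p'\in P$. For $\tau>0$, the linear map
$$Lx=x+\tau(v^Tx)\mathbf 1$$
is invertible and has a matrix with positive entries. Fix $\tau$ so small that $L(P)$ is inherently nondominated and generic.

In each component, replace the $l$th smallest value occurring in $L(P)$ with $2l-1$. This assigns a vector $r(p)$ to each $p\in P$, and these vectors form a set $R$ as in Section 4. Construct $G$ and $\tilde G$, and take the vectors $\tilde r(p)$ from Lemma 4.

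In each component, the vectors $\tilde r(p)$ have the same strict order as the vectors $Lp$. There are therefore increasing piecewise linear bijections $\varphi_i:\mathbb R\to\mathbb R$ with $\varphi_i(\tilde r_i(p))=(Lp)_i$ for all $p\in P$. Applying them componentwise to $\tilde G$ gives a generic set $G^*$ whose staircase contains $L(P)$. This operation preserves Scarf faces. By Theorem 1 and Lemma 4, the set $G^*$ has $O(m^{\sqrt{2k}+\varepsilon})$ of them.

Let $W=L^{-1}(G^*+\mathbb R^k_+)$, and let $\Gamma$ be its boundary. Then $P\subset\Gamma$. If $x\in W$ dominates $x'$, then $Lx<Lx'$, so $x'$ lies in the interior of $W$. In particular, $\Gamma$ is inherently nondominated.

Put $A=\Gamma\cap B$, and let $b^-$ and $b^+$ be the lowest and highest vectors of $B$. Since $b^-\leqq p\leqq b^+$ for $p\in P$, the vector $b^+$ belongs to $W$ and $b^-$ is not in its interior. Let $x\in B$. If $x\in W$, then the segment from $b^-$ to $x$ meets $A$. If $x\notin W$, then the segment from $x$ to $b^+$ meets $A$. Thus $A$ satisfies all three conditions of Definition 2.

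It remains to triangulate $A$. Apply Proposition 1 to $G^*$, with $M$ so large that $G^*\cup L(B)\subset(-M,M)^k$. Map the simplices by $L^{-1}$ and intersect them with the faces of $B$, including $B$ itself. The result is a complex with body $A$ and size $O(m^{\sqrt{2k}+\varepsilon})$, in which every polytope has $O(1)$ faces.

Each of these polytopes contains at most one vector of $P$, because some component of $Lx$ is constant on it and $L(P)$ is generic. Choose a point in the relative interior of each nonempty polytope, taking a vector of $P$ whenever one lies there. The barycentric subdivision with these points is a simplicial complex that has every vector of $P$ as a vertex. It increases the size by a factor depending only on $k$. $\square$

The theorem also applies to the interpolation of monotone data.

**Corollary 1** *Fix $d\ge2$ and $\varepsilon>0$. Let $x^1,\dots,x^m$ be distinct points of a box $X\subset\mathbb R^d$, with values $f_1,\dots,f_m$ such that $f_i<f_j$ whenever $x^i$ dominates $x^j$. Then the data have a continuous interpolant on $X$ that is strictly increasing in every variable and affine on each simplex of a triangulation of size $O(m^{\sqrt{2d+2}+\varepsilon})$.*

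*Proof* Construct $\Gamma$ for the vectors $(x^i,-f_i)\in\mathbb R^{d+1}$. Since $L$ has positive entries, every line parallel to $e^{d+1}$ meets $\Gamma$. By inherent nondominance, it does so exactly once, and $\Gamma$ is the graph of $-f$ for a strictly increasing function $f$. The set $\Gamma$ does not depend on $B$. Choose $B$ as the product of $X$ and an interval containing $-f(X)$, and project the complex onto $X$. $\square$

### 5.2 Computing the Approximation

The definition of $G$ involves a grid with more than $m^k$ points. The counting argument lets us avoid searching this grid.

**Theorem 3** *There is an absolute constant $\beta$ such that, for fixed $k\ge3$ and rational $P$ and $B$, the complex of Theorem 2 can be computed in time $O(m^{\beta\sqrt k})$ times a polynomial, of degree independent of $k$, in the input length.*

*Proof* One of the vectors $(1,l,\dots,l^{k-1})$ with $1\le l\le km^2$ can serve as $v$. A suitable rational $\tau$ is obtained from the nonzero coordinate differences in $P$. This gives $R$.

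Put $\theta=1/\lceil\sqrt k\rceil$. For $l\le k$, call a tuple $(H_1,\dots,H_l)$ of dyadic intervals *heavy* if some $\mu\in\Delta$ has $\mu_j(H_j)\ge\theta$ for all $j\le l$. Classify heavy tuples by their lengths and by the family of sets $\{j:r_j\in H_j\}$, $r\in R$. As in the proof of Theorem 1, Proposition 3 shows that a uniformly chosen member of a class has entropy at most $(\log m)/\theta$. Hence there are at most $h^{O(1)}m^{1/\theta}$ heavy tuples. Heaviness is tested by linear programming, prefixes of heavy tuples are heavy, and there are $O(m)$ dyadic intervals. We can therefore list all heavy tuples by adding one interval at a time.

For a critical vector $z$, the shortest intervals containing $z_j-\frac12$ with witness mass at least $\theta$ form a heavy $k$-tuple. For every heavy $k$-tuple, every choice of halves and every record in the proof of Lemma 3, enumerate the possible sequences $y^1,\dots,y^k$. Each step requires one scan of $Y$. This produces at most $h^{O(1)}m^{2\sqrt k+1}$ vectors, including all critical vectors.

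Every $g\in G$ is a corner, so $\lceil g\rceil$ is on this list. For each $x\in\delta\mathbb Z^k$ with a listed ceiling, evaluating $V(x)$ and all $V(x-\delta e^i)$ decides whether $x\in G$. Problem (1) is a rational convex quadratic program with $m+1$ variables and $O(|Y|)$ constraints. It can be solved exactly in polynomial time (Kozlov *et al.*, 1980).

Nonempty subsets of Scarf faces are Scarf faces, so the Scarf faces of $\tilde G$ can be listed by adding one vector at a time. Also, $t_r=\min_{g\in\tilde G}\max_i(g_i-r_i)$. The remaining operations are the evaluation of the maps $\varphi_i$ and linear algebra in dimension $k$ on each simplex. $\square$

## 6 Examples That Require Large Approximations

We now show that the exponent must grow like $\sqrt k$. The example forces the approximation to pass below one family of flats and above another, so that all its convex pieces are small. Volume arguments with interlocking families go back to Chazelle (1984) and Paterson and Yao (1992).

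We need two known results. First, for a fixed dimension $t$, a sample of $u\ge2$ independent uniform points of $[0,1]^t$ meets, with probability at least $3/4$, every ellipsoid in the cube of volume at least $C_t(\log u)/u$. This is the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer *et al.*, 1989). Second, a convex body in $\mathbb R^t$ contains an ellipsoid with at least $t^{-t}$ times its volume (John, 1948). Taking two independent samples gives the following lemma.

**Lemma 5** *For every $t\ge1$, there is a constant $C$ such that, for every $u\ge2$, there are sets $\Xi,\Xi'\subset[0,1]^t$ of $u$ points each with the following properties. Both sets meet every compact convex subset of $[0,1]^t$ of volume at least $C(\log u)/u$. No component of a point of $\Xi$ equals a component of a point of $\Xi'$.*

**Theorem 4** *Let $k\ge3$ and $t=\lfloor\sqrt{k/2}\rfloor$. There is a constant $c_k>0$ such that, for all sufficiently large $m$, some inherently nondominated set $P\subset\mathbb R^k$ of at most $m$ vectors has the following property. For every set $B\supset\operatorname{conv}(P)$, every $B$-maximal approximation based on $P$ has size at least $c_k(m/\log m)^t$.*

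*Proof* Put $u=\lfloor(m-2k)/(2t)\rfloor$ and take $\Xi,\Xi'$ from Lemma 5. Choose $0<\eta<\frac12$ such that every component occurring in $\Xi$ differs by more than $2\eta$ from every component occurring in $\Xi'$.

Arrange $2t^2$ of the objectives in pairs, with one pair in each cell $(a,b)$ of a $t\times t$ array. The remaining objectives are zero in the vectors defined next.

- For each row $a$ and each $\xi\in\Xi$, take the *row vector* with the pair $(\xi_b-\eta,\,-\xi_b-\eta)$ in cell $(a,b)$ for $b=1,\dots,t$, and with $(-2,-2)$ in all other cells.
- For each column $b$ and each $\xi'\in\Xi'$, take the *column vector* with the pair $(\xi'_a+\eta,\,-\xi'_a+\eta)$ in cell $(a,b)$ for $a=1,\dots,t$, and with $(2,2)$ in all other cells.

Two vectors of the same row differ in opposite directions within some cell. Of two vectors belonging to different rows, each is larger in its own row. The analogous statements hold for columns. In the common cell of a row vector and a column vector, the differences are $2\eta\pm(\xi'_a-\xi_b)$, and these have opposite signs. Thus none of the vectors dominates another.

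Let $P$ consist of these vectors and the $2k$ vectors $\pm M(2ke^i-\mathbf 1)$. Since $k\ge3$, none of the added vectors dominates another. For $M>2$, each has a component above $2$ and a component below $-2$, so $P$ is inherently nondominated. The added vectors span $\mathbb R^k$, and we choose $M$ so large that $[-4,4]^k\subset\operatorname{conv}(P)$. We have $|P|=2tu+2k\le m$.

Let $\mathcal K$ be a $B$-maximal approximation with body $A$. For $X\in[0,1]^{t\times t}$ and $|s|\le3$, let $z(X,s)\in B$ have the pair $(s+X_{ab},\,s-X_{ab})$ in cell $(a,b)$ and zeros in the remaining objectives.

Fix $X$. By maximality, the closed sets $A+\mathbb R^k_+$ and $A-\mathbb R^k_+$ cover the segment $\{z(X,s):|s|\le3\}$. Comparison with any row vector shows that the first contains $z(X,3)$ and the second contains $z(X,-3)$. The segment is connected, so it meets their intersection. By inherent nondominance, this intersection is $A$. Consequently, the compact convex sets
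$$K^\pm=\{X\in[0,1]^{t\times t}:z(X,\pm s)\in K\text{ for some } s\in[0,3]\},\qquad K\in\mathcal K,$$
cover $[0,1]^{t\times t}$.

If a row of $X$ belongs to $\Xi$ and $s\ge0$, then the corresponding row vector dominates $z(X,s)$, so $z(X,s)\notin A$. Thus the projection of $K^+$ onto each row avoids $\Xi$ and has volume less than $C(\log u)/u$. The set $K^+$ lies in the product of these $t$ projections, so its volume is at most $(C(\log u)/u)^t$. The same bound holds for $K^-$, using columns and $\Xi'$. It follows that
$$2|\mathcal K|\,\big(C(\log u)/u\big)^t\ge1,$$
which proves the theorem. $\square$

**Corollary 2** *For every $k\ge3$,*
$$\big\lfloor\sqrt{k/2}\big\rfloor\le\liminf_{m\to\infty}\frac{\log s_k(m)}{\log m}\le\limsup_{m\to\infty}\frac{\log s_k(m)}{\log m}\le\sqrt{2k}.$$

*Proof* Apply Theorems 2 and 4 with $B=B(P)$. $\square$

*Example 1* The box in Theorem 2 cannot be replaced with $\operatorname{conv}(P)$ when $k$ is large. Let $P$ lie on a moment curve in the hyperplane $\mathbf 1^Tx=0$. Then $\operatorname{conv}(P)$ is inherently nondominated, so it is the body of every $\operatorname{conv}(P)$-maximal approximation. It is a cyclic polytope with $\Theta(m^{\lfloor(k-1)/2\rfloor})$ facets (Grünbaum, 1967), and every complex with this body has at least that many members. In particular, the Delaunay construction of Hartikainen *et al.* (2011), which removes nothing in this example, has at least this size.

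## 7 Concluding Remarks on the Approximation as a Surrogate

For a fixed number of objectives, any finite set of Pareto optimal outcomes can be interpolated by an inherently nondominated complex without holes in a prescribed box. The worst-case exponent of its size has order $\sqrt k$. The complex can be used in the surrogate problem of Hartikainen *et al.* (2011), in which $(z_1,\dots,z_k)$ is minimized over the body. Every feasible vector of this problem is Pareto optimal. By maximality, every reference point in the box is feasible, is dominated by a feasible vector or dominates one.

The results are asymptotic in $m$. The constants and logarithmic factors in the proof grow rapidly with $k$, and we do not claim that the construction is faster than PAINT on samples of practical size. As with other interpolants, the vectors outside $P$ need not be outcomes of the original problem. A maximal approximation also bridges true gaps in the Pareto front, so a preferred vector must still be projected onto that front.

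Two questions remain open. The first is the constant in front of $\sqrt k$, which Corollary 2 places asymptotically between $1/\sqrt2$ and $\sqrt2$. The second is whether a complex of this size can also have second-order accuracy when the Pareto front is smooth.
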